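# A short proof that nonadjacency on $\mathbf K^{\Delta}$ is NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf K$ be an unbounded polyhedron given by linear constraints with integer data, and let $\mathbf K^\Delta$ be the convex hull of its extreme points. Chung, Murty and Chang proved that it is strongly NP-complete to decide whether two extreme points of $\mathbf K$ are nonadjacent on $\mathbf K^\Delta$. Their proof rests on Papadimitriou's theorem on the travelling salesman polytope. We give a direct reduction from set splitting, which uses a cube and one further family of inequalities. We also give a short proof of their formula for the dimension of $\mathbf K^\Delta$ for nondegenerate systems, and show that for general systems it is strongly NP-complete to decide whether $\mathbf K^\Delta$ is full-dimensional.

*Keywords.* Unbounded polyhedron, extreme points, adjacency, set splitting, strong NP-completeness, dimension.

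## 1. Introduction

Consider an unbounded polyhedron
$$\mathbf K=\{z\in\mathbf R^N: Dz\ge d\},\tag{1}$$
where $D$ and $d$ are integral and any equation is written as two inequalities. The convex hull $\mathbf K^\Delta$ of the extreme points of $\mathbf K$ is a polytope with the same extreme points as $\mathbf K$. Two of them, $u\ne v$, are *adjacent on* $\mathbf K^\Delta$ if the segment $[u,v]$ is a face of $\mathbf K^\Delta$. Our main purpose is to give a simple proof of the theorem of Chung, Murty and Chang [2, Theorem 2] that nonadjacency on $\mathbf K^\Delta$ is strongly NP-complete. The closest earlier work is the following.

(1) *Hamiltonian chains.* In [2], $\mathbf K$ is a flow polyhedron whose extreme points are the simple chains between two nodes. The hamiltonian chains span a face of $\mathbf K^\Delta$, and hardness is imported from Papadimitriou's theorem [11] on nonadjacency in the travelling salesman polytope. Almost all of the work lies in that theorem.

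(2) *Matsui's polytopes.* The simplest earlier hardness proof for nonadjacency that we know is Matsui's [9], as presented by Maksimenko [7]. It starts from a set partitioning problem, triples the variables and adds three switching variables. The 0–1 solutions of the new system are then sorted into two special points and four copies of the original solution set. This result has been transferred to many other polytopes; see [3, 7]. It concerns the convex hull of the *integer* solutions of a system, so a further construction is needed to apply it to $\mathbf K^\Delta$. We borrow its underlying pattern: two opposite points are always present, and all other solutions come in opposite pairs.

(3) *Convex maximization.* Maximizing a convex function over a polytope, even over a parallelotope, is a classical source of hardness [1, 8]. Optimizing a linear function over the extreme points of an unbounded polyhedron is also strongly NP-hard [4].

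Our proof takes for $\mathbf K$ the region above the graph of a vector of convex functions on a cube. The extreme points of $\mathbf K$ lie on that graph, so the points at which all the functions are largest give a face of $\mathbf K^\Delta$. A single formula makes these points the two constant colourings of a set system together with its proper 2-colourings. No graph gadgets, switching variables or earlier hardness results on adjacency are needed.

Apart from textbook facts of linear programming [12], we use only the NP-completeness of the following problem (Lovász [6]; see [5, problem SP4]).

*Set splitting.* Given nonempty sets $S_1,\dots,S_m\subseteq\{1,\dots,n\}$, with $m\geq 1$, decide whether there is a *splitting*, that is, a vector $w\in\{-1,1\}^n$ that takes both values on every $S_j$.

Section 2 proves the theorem. Section 3, on which that proof does not depend, treats the dimension of $\mathbf K^\Delta$. We write $\mathbf 1$ and $\mathbf 2$ for vectors all of whose entries are 1 and 2, respectively.

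## 2. Results on adjacency in $\mathbf K^\Delta$

**Lemma 1.** *Let $C=[a,b]^n$, and let each component of $f:\mathbf R^n\to\mathbf R^p$ be a maximum of finitely many linear functions. Put $\mathbf K=\{(x,y):x\in C,\ y\ge f(x)\}$. Then*

(i) *every extreme point $(x,y)$ of $\mathbf K$ has $y=f(x)$;*

(ii) *if $x$ is a corner of $C$, then $(x,f(x))$ is an extreme point of $\mathbf K$.*

**Proof.** (i) If $y_t>f_t(x)$, then $y_t$ can be moved slightly in either direction without leaving $\mathbf K$.

(ii) Suppose $(x,f(x))$ is the midpoint of $(x',y'),(x'',y'')\in\mathbf K$. As $x$ is a corner, $x'=x''=x$. Then $y'$ and $y''$ are both at least $f(x)$ and have average $f(x)$, so both equal $f(x)$. □

**Theorem 1.** *Given a system* (1) *and two distinct extreme points $u,v$ of the unbounded polyhedron $\mathbf K$, it is NP-complete in the strong sense to decide whether $u,v$ are nonadjacent on $\mathbf K^\Delta$.*

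**Proof.** *Hardness.* Given $S_1,\dots,S_m$, let $\mathbf K$ be defined by
$$-1\le x_k\le 1,\qquad -y_{jk}\le x_i+x_k\le y_{jk}\qquad(1\le j\le m,\ \ 1\le k\le n,\ \ i\in S_j).\tag{2}$$
This is the unbounded polyhedron of Lemma 1 for $C=[-1,1]^n$ and
$$f_{jk}(x)=\max_{i\in S_j}|x_i+x_k|.$$
On $C$ we have $f_{jk}(x)\le2$, with equality iff $x_k=\pm1$ and $x_i=x_k$ for some $i\in S_j$. Thus $f(x)=\mathbf 2$ iff $x$ is a corner of $C$ and every value taken by $x$ is taken on every $S_j$. In other words,
$$f(x)=\mathbf 2\quad\Longleftrightarrow\quad x=\mathbf 1,\ \ x=-\mathbf 1,\ \text{ or } x \text{ is a splitting}.\tag{3}$$
By Lemma 1(i), the inequalities $y\le\mathbf 2$ hold on $\mathbf K^\Delta$, so $\mathbf F=\mathbf K^\Delta\cap\{y=\mathbf 2\}$ is a face of $\mathbf K^\Delta$. By both parts of the lemma, its extreme points are exactly the points $(x,\mathbf 2)$ with $x$ as in (3). Take
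$$u=(\mathbf 1,\mathbf 2),\qquad v=(-\mathbf 1,\mathbf 2).$$

If there is no splitting, then $\mathbf F=[u,v]$, so $u,v$ are adjacent.

If $w$ is a splitting, so is $-w$. The points $(w,\mathbf 2)$ and $(-w,\mathbf 2)$ of $\mathbf K^\Delta$ lie off $[u,v]$, but their midpoint $(0,\mathbf 2)$ lies on it. So $u,v$ are nonadjacent.

The instance is built in polynomial time, and every number in it belongs to $\{0,\pm1,\pm2\}$. Hence the problem is strongly NP-hard.

*Membership in NP.* This part is standard (cf. [7, 10]). For an arbitrary instance, let $R$ be the convex hull of the extreme points other than $u,v$. Then $u,v$ are nonadjacent iff $[u,v]$ meets $R$. Indeed, a face that meets $R$ contains one of those other extreme points. Conversely, if $[u,v]$ misses a nonempty $R$, so does the line through $u$ and $v$, because this line meets $\mathbf K^\Delta$ only in $[u,v]$. A linear function strictly separating the line from $R$ is constant on the line, and so exposes $[u,v]$ as a face. If $R$ is empty, then $\mathbf K^\Delta=[u,v]$.

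By Carathéodory's theorem, nonadjacency is therefore certified by at most $N+1$ extreme points, different from $u,v$, whose convex hull meets $[u,v]$. Each is specified by $N$ linearly independent tight rows of (1). The certificate is checked in polynomial time by Gaussian elimination and one linear program. □

The hard instances in [2] have totally unimodular constraint matrices and 0–1 extreme points. A variant of (2) has these properties too.

**Corollary 1.** *The problem in Theorem 1 remains strongly NP-hard when $D$ is totally unimodular and every extreme point of $\mathbf K$ is a 0–1 vector.*

**Proof.** Take variables $x_k,x'_k\in[0,1]$ for $1\le k\le n$. Call the sets of variables
$$\{x_k,x_k'\}\quad\text{and}\quad\{x_i:i\in S_j\}\cup\{x'_k\}\qquad(1\le j\le m,\ 1\le k\le n)$$
*blocks*. For each block $T$, add variables $p_T,q_T$ and the constraints $q_T\le t\le p_T$ for all $t\in T$. The nonzero entries of each row are at most one $+1$ and at most one $-1$, so the matrix is totally unimodular and the extreme points are integral.

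Apply Lemma 1 with $y=(p,-q)$. At an extreme point, $p_T$ and $q_T$ are the largest and smallest values in $T$, so all extreme points are 0–1 vectors. The extreme points of the face $\{p=\mathbf 1,\ q=0\}$ of $\mathbf K^\Delta$ correspond to the 0–1 assignments that take both values on every block. The first kind of block forces $x'=\mathbf 1-x$. The second then says that $x_i=x_k$ for some $i\in S_j$. Thus $2x-\mathbf 1$ ranges over the vectors in (3), and the face is affinely isomorphic to $\mathbf F$. Take for $u,v$ its extreme points with $x=\mathbf 1$ and $x=0$. □

We do not reprove the separate statement [2, Corollary 1], which concerns the particular polytope of simple chains.

## 3. The dimension of $\mathbf K^\Delta$

Write $D_{i.}$ for the $i$th row of $D$. For an extreme point $v$ of $\mathbf K$, let $B(v)=\{i:D_{i.}v=d_i\}$. The system (1) is *nondegenerate* if $|B(v)|=N$ for every extreme point $v$. In that case the rows indexed by $B(v)$ form a basis of $\mathbf R^N$.

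The next theorem contains Theorems 3 and 4 and Corollary 2 of [2]. As in [2], we use the standard fact that any two extreme points of $\mathbf K$ are joined by a path of bounded edges of $\mathbf K$. Instead of constructing affinely independent extreme points, we follow one linear function along such paths.

**Theorem 2.** *Suppose that* (1) *is nondegenerate and that $\mathbf K$ has an extreme point. Let $\mathbf J$ be the set of indices that lie in $B(v)$ for every extreme point $v$. Then the affine hull of $\mathbf K^\Delta$ is $\{z:D_{i.}z=d_i\text{ for all }i\in\mathbf J\}$, and*
$$\dim\mathbf K^\Delta=N-\operatorname{rank}\{D_{i.}:i\in\mathbf J\}=N-|\mathbf J|.$$
*In particular, $\dim \mathbf K^\Delta=N$ iff each inequality of* (1) *is strict at some extreme point.*

**Proof.** The equations indexed by $\mathbf J$ hold on $\mathbf K^\Delta$ and are linearly independent. It suffices to show that if $cz$ is constant on $\mathbf K^\Delta$, then $c$ is a linear combination of the rows indexed by $\mathbf J$.

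For each extreme point $v$ there is a unique vector $\lambda(v)$, supported in $B(v)$, with $c=\lambda(v)D$. Let $[v,w]$ be an edge of $\mathbf K$. Then $B(v)\setminus B(w)$ consists of a single index $h$, and
$$0=c(w-v)=\lambda_h(v)\,(D_{h.}w-d_h).$$
Since $D_{h.}w>d_h$, we get $\lambda_h(v)=0$. So $\lambda(v)$ is supported in $B(w)$, and uniqueness gives $\lambda(v)=\lambda(w)$. By connectedness, $\lambda(v)$ is the same vector for all $v$. Its support therefore lies in $\mathbf J$. □

Lemma 2 of [2] concerns the hardness of deciding whether a given inequality is strict at some extreme point, and it is suggested there that finding $\dim\mathbf K^\Delta$ may be hard as well. Combining the idea of that lemma with Lemma 1 confirms this for general systems.

**Theorem 3.** *Given a system* (1)*, possibly degenerate, for which $\mathbf K$ is unbounded and has dimension $N$, it is NP-complete in the strong sense to decide whether $\dim\mathbf K^\Delta=N$.*

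**Proof.** A certificate consists of $N+1$ affinely independent extreme points.

For hardness, let $\mathbf K_0$ be the polyhedron of Lemma 1 for $C=[-1,1]^n$ and
$$f_j(x)=\max_{i,k\in S_j}(x_i-x_k),\qquad 1\le j\le m.$$
Here $N=n+m$, and $0\le f_j\le2$ on $C$. Let $\mathbf K=\mathbf K_0\cap\{\sum_j y_j\ge 2m-1\}$, which is unbounded and full-dimensional. Let $H$ be the hyperplane $\sum_j y_j=2m-1$.

The face $\mathbf K\cap H$ is bounded because $y\ge0$, so it lies in $\mathbf K^\Delta$. It has dimension $N-1$, since all the constraints of $\mathbf K_0$ are strict at its point $x=0$, $y=(2-1/m)\mathbf 1$. Hence $\dim\mathbf K^\Delta=N$ iff $\mathbf K$ has an extreme point off $H$. Such points are exactly the extreme points of $\mathbf K_0$ with $\sum_j y_j>2m-1$.

A splitting $w$ gives such a point, namely $(w,\mathbf 2)$. Conversely, at such a point $y=f(x)\le\mathbf 2$, so $f_j(x)>1$ for every $j$. Then $x$ has a positive and a negative entry on each $S_j$, and the signs of $x$, with zero counted as positive, form a splitting. All the data have absolute value at most $2m$. □

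Theorem 3 does not settle the complexity of computing $\dim\mathbf K^\Delta$ when the system is required to be nondegenerate.
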